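# GENERIC SMOOTHNESS OF THE ELASTOPLASTIC INTERFACE IN ONE-TIME-STEP PROBLEMS WITH STEEP INITIAL HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free boundary between the elastic and the plastic zone in one time step of von Mises elastoplasticity with isotropic hardening and smooth data. The hardening modulus is assumed to exceed a multiple of the shear modulus which depends only on Poisson's ratio. In three dimensions this is required throughout. In plane strain it is required only at first yield, and any positive lower bound suffices afterwards. Under this assumption the second derivatives of the displacement are locally bounded and of bounded variation. Hence the displacement lies in $H^s_{\rm loc}$ for all $s<5/2$, which is optimal. The main result states that, for all smooth volume forces outside a meagre and Haar null set, the interface is a smooth hypersurface without singular points in the interior of the body, and the solution is smooth up to it from both sides. For analytic data, for instance without volume forces, a generic surface load applied to a part which stays elastic produces an analytic interface. For exceptional smooth loads the interface has positive volume.

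**Key words.** plasticity, elastoplastic interface, free boundary, generic regularity, optimal regularity

**AMS subject classifications.** 74C05, 74G40, 35R35, 35B65

## 1. Introduction

We investigate the interface which separates the elastic from the plastic zone in one implicit Euler step of small strain plasticity with hardening. Gruber and Valdman [13] reduce such a step to the minimization of a differentiable functional of the displacement and apply a slant Newton method. They identify the interface as the place where the second derivative is lost, treat it as a set of measure zero, and call for further regularity analysis. High order finite element methods rely on more. They try to locate the interface and to exploit the smoothness of the solution on either side of it [12, 21]. For the effect of low regularity on such methods we refer to [3].

To our knowledge, the picture of a smooth interface between two smooth solutions has not been justified for the vectorial problem. The known interior results give $H^1$ regularity of the stress, and Hölder continuity in the plane or outside a small set [4, 5, 10]. They do not describe the interface. Perfectly plastic torsion is well understood [7], but it is a scalar obstacle problem. Scalar equations whose coefficients jump across a level set are studied in [2, 6], and [6] proves optimal regularity in the plane. For the obstacle problem, the generic absence of singular points was proved by Monneau [19] in the plane and by Figalli, Ros-Oton and Serra [9] up to dimension four. These scalar theories rest on the maximum principle, which is not available here.

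This paper establishes the picture for materials whose hardening curve starts steeply, in the sense of condition (2.3) below. For smooth data we prove the following in the interior of the body.

(i) The stress is Lipschitz continuous, and its gradient has bounded variation (Theorem 3.4).

(ii) Near each point at which the yield function vanishes only to first order, the interface is smooth, and it is analytic for analytic data (Theorem 4.3).

(iii) For generic volume forces, all interface points are of this kind (Theorem 5.4). For analytic data the same holds for generic surface loads acting on a part which stays elastic (Theorem 5.5).

Genericity cannot be omitted, not even for the statement that the interface has measure zero (§ 6).

Two observations replace the maximum principle. First, the classical discontinuity relations [15] predict the jump of $D^2u$ across a smooth interface. We subtract this expression everywhere, without knowing anything about the interface, and find that the remainder solves an elliptic system without a singular source. Second, the difference of the yield functions of two solutions is almost triharmonic near singular points. This forces singular points to move so fast with the load that they can occur only for a null set of loads. The final counting step is in the spirit of [9, 19]. We also use the perturbation argument of Meyers [18], the hodograph method of [16], and Runge approximation by duality [17].

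The threshold in (2.3) depends only on Poisson's ratio, but we do not compute it. Weak linear hardening, including the numerical example of [13], is not covered. The previous plastic state has to be smooth, so the main application is the first time step. We prove nothing at the boundary of the body.

## 2. Mathematical Modeling

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists of a closed Dirichlet part $\Gamma_D$ of positive measure and the remainder $\Gamma_N$. Let $V_0:=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\}$ and $V_D:=u_D+V_0$ with $u_D\in H^1(\Omega)^d$. We write $\mathbb S$ for the symmetric $d\times d$ matrices, $|\cdot|$ for the Frobenius norm, and $t^+:=\max\{0,t\}$. Hooke's law is $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with $\lambda,\mu>0$, and $\nu$ is Poisson's ratio.

The case $d=2$ is the plane strain model. Strains are then extended by zero to $3\times3$ matrices, deviators are taken in three dimensions, and the entries $(1,3)$ and $(2,3)$ of the previous plastic strain $p_0$ vanish.

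A *load* is a pair $\ell=(f,g)\in C^\infty(\overline\Omega)^d\times L_2(\Gamma_N)^d$. It acts by $\ell(w):=\int_\Omega f\cdot w\,dx+\int_{\Gamma_N}g\cdot w\,ds$.

**PROBLEM 2.1** (One-time-step problem). *Find $u=u_\ell\in V_D$ such that*

$$\int_\Omega\sigma:\varepsilon(w)\,dx=\ell(w)\quad\forall\,w\in V_0,\qquad \sigma=\mathbb C(\varepsilon(u)-p),\tag{2.1}$$

*where*

$$p=p_0+\gamma(\psi^+)\frac{s}{|s|},\qquad s=\operatorname{dev}(\varepsilon(u)-p_0),\qquad\psi=|s|-\rho.\tag{2.2}$$

Throughout the paper we assume that $p_0$ and $\rho$ are smooth on $\overline\Omega$ with $\rho_0:=\min\rho>0$. The function $\gamma$ is smooth on $[0,\infty)$ with $\gamma(0)=0$, $\gamma'>0$ and $\sup\gamma'<1$. Our main hypothesis reads

$$\gamma'(0)<\xi_0\quad\text{if }d=2,\qquad\qquad\sup\gamma'<\xi_0\quad\text{if }d=3.\tag{2.3}$$

Here $\xi_0\in(0,1/3]$ depends only on $\nu$. It is fixed by finitely many smallness requirements in the proofs. We say that *the data are analytic* if $f,p_0,\rho$ are real analytic in $\Omega$ and $\gamma$ is real analytic on $[0,\infty)$.

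**REMARK 2.2.** The linear hardening law of [13, (3.23)], with previous hardening parameter $\alpha_0$, is the case

$$\gamma(t)=\xi t,\qquad\xi=\frac{2\mu}{2\mu+\sigma_y^2H^2},\qquad\rho=\frac{\sigma_y(1+H\alpha_0)}{2\mu}.$$

Then $2\mu\psi$ is the yield function of the trial stress, and (2.3) means $\xi<\xi_0$.

For a virgin material with the yield condition $|\operatorname{dev}\sigma|\le Y(|p|)$, we have $\rho=Y(0)/(2\mu)$, and $\gamma$ is the inverse of $a\mapsto a+(Y(a)-Y(0))/(2\mu)$. In plane strain our assumptions hold if $Y$ is smooth, $\inf Y'>0$ and $Y'(0)\ge2\mu/\xi_0$. An example is the Voce law $Y(a)=\sigma_y+H_\infty a+Q(1-e^{-ka})$ with arbitrarily small $H_\infty,Q>0$ and $Qk\ge2\mu/\xi_0$.

From now on we divide $\sigma$, $\mathbb C$ and $\ell$ by $2\mu$, so that $\mathbb C\ge1$ as a quadratic form. We set $Lv:=-\operatorname{div}\mathbb C\varepsilon(v)$.

It is convenient to smooth the yield function deep inside the elastic range. Fix a smooth function $\omega$ on $[0,\infty)$ which is constant near $0$ and satisfies $0\le\omega'\le1$ and $\omega(t)=t$ for $t\ge\rho_0/2$. For $e\in\mathbb S$ define

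$$\Psi(x,e):=\omega(|\operatorname{dev}(e-p_0(x))|)-\rho(x),\qquad N:=\partial_e\Psi\in\mathbb S,\qquad P:=\gamma(\Psi^+)N.$$

We redefine $\psi:=\Psi(\cdot,\varepsilon(u))$. This changes neither the sign of $\psi$ nor its values above $-\rho_0/2$. We have $|N|\le1$, and $|N|\ge1/2$ where $\Psi=0$. For $d=2$ the latter follows from $s_{33}=-s_{11}-s_{22}$. Equation (2.1) gives

$$\operatorname{div}\big(\mathbb C\varepsilon(u)-P(x,\varepsilon(u))\big)=\tilde f:=\operatorname{div}\mathbb Cp_0-f.\tag{2.4}$$

The tangent tensor is $\mathbb A:=\mathbb C-\partial_eP$, where

$$\partial_eP=\gamma'(\Psi)\,N\otimes N+\gamma(\Psi)\,\partial_e^2\Psi\quad\text{if }\Psi>0,\qquad\partial_eP:=0\quad\text{if }\Psi\le0.$$

For linear hardening, $\partial_eP$ is the slanting function [13, (4.10)]. As a function of $s$, the plastic increment has a derivative with the eigenvalues $\gamma'(\Psi)$ and $\gamma(\Psi)/|s|$. Hence $0\le\partial_eP\le\max_{[0,\Psi^+]}\gamma'$. In particular, Problem 2.1 is strongly monotone and uniquely solvable. Fix $\psi_*>0$ with $\gamma'<\xi_0$ on $[0,2\psi_*]$. Then

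$$|\mathbb A(x,\cdot)-\mathbb C|\le\xi_0\quad\text{on the convex set }\{\Psi(x,\cdot)\le\psi_*\},\tag{2.5}$$

where tensors are measured in the operator norm. For two loads, $v=u_\ell-u_{\ell'}\in V_0$ satisfies

$$\int_\Omega\bar{\mathbb A}\,\varepsilon(v):\varepsilon(w)\,dx=(\ell-\ell')(w)\quad\forall\,w\in V_0,\qquad\psi_\ell-\psi_{\ell'}=\bar N:\varepsilon(v).\tag{2.6}$$

The bar denotes the average over the segment between the two strains.

Constants $C$ depend only on $\nu$. Constants $K$ may also depend on the fixed data, on a compact subset of $\Omega$ containing the points considered, and on a bound for $\|f\|_{C^1}+\|g\|_{L_2}$. Quantities with this dependence are called *uniform*. We write $\|w\|_B:=(|B|^{-1}\int_B|w|^2dx)^{1/2}$.

## 3. Derivation of a Continuous Substitute for the Second Derivatives

We start from the estimate of Meyers [18]. See [11, 14] for systems and for elasticity.

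**THEOREM 3.1** (Meyers). *Let $A$ be a bounded, measurable, uniformly positive definite field of symmetric tensors on $\mathbb S$. Let $v\in H^1(B_r)^d$ solve $\operatorname{div}A\varepsilon(v)=\operatorname{div}G$ with bounded $G$. Then there are $q>2$ and $c$, depending only on the bounds for $A$, with*

$$\Big(\frac1{|B_{r/2}|}\int_{B_{r/2}}|\varepsilon(v)|^q\,dx\Big)^{1/q}\le c\,\big(\|\varepsilon(v)\|_{B_r}+\sup|G|\big).$$

*If $|A-\mathbb C|\le\xi_0$ and $\xi_0$ is small in terms of $\nu$, one may take $q=60$ and $c=C$.*

**LEMMA 3.2.** *Assume (2.3). Then $\varepsilon(u_\ell)$ is locally Hölder continuous with uniform bounds, and it depends continuously on $\ell$ with respect to locally uniform convergence. Outside the set*

$$\Gamma:=\{x\in\Omega:\psi(x)=0\}$$

*the solution is smooth, and it is analytic there if the data are analytic.*

*Proof.* The function $P$ is Lipschitz continuous in $x$, uniformly in $e$. Thus the difference quotients of $u$ solve systems as in Theorem 3.1 with $|G|\le K$. Caccioppoli's inequality and Theorem 3.1 bound $u$ in $W^{2,q}_{\rm loc}$. Here $q>2$ for $d=2$, and $q=60$ for $d=3$ by (2.3). In both cases $q>d$, which gives the Hölder bounds. Together with (2.6) they imply the continuous dependence. Outside $\Gamma$ the nonlinearity is smooth, or analytic, and the classical interior theory applies [20]. ∎

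This is the only place where the case $d=3$ needs more than $\gamma'(0)<\xi_0$. We call $\Gamma$ the *interface*. It contains the set $\Gamma^{ep}$ of [13], which is the boundary in $\Omega$ of the interior of $\{\psi\le0\}$.

### 3.1. The Corrected Hessian

Consider arrays $U=(U_{kl})$ of vectors $U_{kl}=U_{lk}\in\mathbb R^d$, such as $D^2u$. For a tensor $A$ and $a,\eta\in\mathbb R^d$ set

$$A[U]_i:=\sum_{j,k,l}A_{ijkl}(U_{jl})_k,\qquad A(\eta)a:=A[(a\eta_k\eta_l)_{kl}].$$

Thus $\mathbb C[D^2u]=-Lu$, and $A(\eta)$ is the acoustic matrix. We introduce the first order operator

$$\mathcal DU:=\big((\partial_jU_{kl}-\partial_kU_{jl})_{jkl},\ \nabla\,\mathbb C[U]\big).$$

Its symbol is injective. Indeed, let $\eta\ne0$. The relations $\eta_jU_{kl}=\eta_kU_{jl}$ and the symmetry give $U_{kl}=a\eta_k\eta_l$, and then $\mathbb C(\eta)a=0$ gives $a=0$. By Mikhlin's multiplier theorem,

$$\|\nabla U\|_{L_q}\le C\,\|\mathcal DU\|_{L_q},\qquad q\in\{2,30\},\tag{3.1}$$

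for all compactly supported $U\in W^{1,q}(\mathbb R^d)$.

Let $\beta$ be a Lipschitz function with $0\le\beta'\le\xi_0$ which vanishes on $(-\infty,-\rho_0/2]$. Let $u$ be a smooth solution of

$$\operatorname{div}\big(\mathbb C\varepsilon(u)-\beta(\psi)N\big)=\tilde f,\qquad\psi=\Psi(\cdot,\varepsilon(u)),\tag{3.2}$$

in some open set, and let $\beta$ be smooth near the values of $\psi$ on this set. All partial derivatives of $\Psi$ and $N$ are evaluated at $(x,\varepsilon(u)(x))$. Define

$$\chi:=\beta'(\psi),\qquad\mathbb B:=\mathbb C-\beta(\psi)\,\partial_e^2\Psi.$$

Since $\beta(\psi)\le\xi_0|s|$, we have $0\le\mathbb C-\mathbb B\le\xi_0$. Where $\nabla\psi\neq0$, put

$$\eta:=\frac{\nabla\psi}{|\nabla\psi|},\qquad a:=\mathbb B(\eta)^{-1}N\eta,\qquad m:=a\cdot N\eta.$$

The *corrected Hessian* $U$ and the *corrected gradient* $b$ are

$$U_{kl}:=\partial_k\partial_lu-\chi|\nabla\psi|\,a\,\eta_k\eta_l,\qquad b_k:=\sum_l(NU_{kl})_l+\partial_{x_k}\Psi.\tag{3.3}$$

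The correction is set to zero where $\nabla\psi=0$. It is homogeneous of degree one in $\nabla\psi$, so $U$ is locally Lipschitz continuous.

**LEMMA 3.3.** *In this situation,*

$$b=(1-\chi m)\nabla\psi,\qquad0\le\chi m\le\tfrac12.\tag{3.4}$$

*Moreover, almost everywhere,*

$$\mathcal DU=E\,\nabla U+E_0,\qquad|E|\le C\xi_0,\qquad|E_0|\le K(1+|D^2u|)^2,\tag{3.5}$$

*where $K$ also depends on a bound for $|\varepsilon(u)|$, but not on $\beta''$. Where $b\ne0$, the quantities $\nabla\psi$, $D^2u$, $E$ and $E_0$ are smooth functions of $(x,\nabla u,U)$. They are analytic where $\Psi$, $\beta$ and $\tilde f$ are.*

*Proof.* The chain rule gives $\partial_k\psi=\sum_l(N\partial_k\partial_lu)_l+\partial_{x_k}\Psi$. Inserting (3.3) yields the identity in (3.4). If $S$ is the symmetric part of $a\otimes\eta$, then

$$(1-\xi_0)|S|^2\le\mathbb BS:S=m=N:S\le|S|.$$

Hence $0\le m\le3/2$, and $\chi m\le1/2$.

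Expanding (3.2) gives

$$\mathbb B[D^2u]-\chi N\nabla\psi=G,\qquad G_i:=\tilde f_i+\beta(\psi)\sum_j\partial_{x_j}N_{ij}.$$

By the choice of $a$, the left side equals $\mathbb B[U]$. Therefore

$$\nabla\,\mathbb C[U]=\nabla\big(G+(\mathbb C-\mathbb B)[U]\big).$$

The quantities $U$ and $\nabla\psi$, and the total gradients of $G$, $\mathbb B$, $N$ and $\partial_x\Psi$, are bounded by $K(1+|D^2u|)$. So this component of $\mathcal DU$ has the form (3.5).

For the other component, note that $U_{kl}=\partial_k\partial_lu-a\eta_l\,\partial_k(\beta(\psi))$. The second derivatives of $\beta(\psi)$ cancel in the curl. Where $\nabla\psi\neq0$ we obtain

$$\partial_jU_{kl}-\partial_kU_{jl}=\chi\big(\partial_j\psi\,\partial_k(a\eta_l)-\partial_k\psi\,\partial_j(a\eta_l)\big).$$

The vector $a\eta_l$ is a function of $(\mathbb B,N,\eta)$ with derivatives bounded by $C$. By (3.4) we have $\eta=b/|b|$, and thus

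$$|\nabla\psi|\,\partial_j\eta=(1-\chi m)^{-1}(I-\eta\otimes\eta)\,\partial_jb.$$

By (3.3), $\nabla b$ is a linear expression in $\nabla U$ with coefficients bounded by $C$, plus a term bounded by $K(1+|D^2u|)^2$. Since $\chi\le\xi_0$, we get (3.5). On $\{\nabla\psi=0\}$ the correction in (3.3) vanishes, and so does its gradient almost everywhere. The curl of $U$ is zero there.

Finally, $b$ is a function of $(x,\nabla u,U)$. It determines $\eta$, then $\nabla\psi$ by (3.4), and then $D^2u$ by (3.3). This gives the last assertion. ∎

### 3.2. Optimal Regularity

**THEOREM 3.4.** *Assume (2.3). Then $D^2u$, $\nabla\sigma$ and $\nabla p$ belong to $L_{\infty,\rm loc}(\Omega)\cap BV_{\rm loc}(\Omega)$. In particular, $u\in H^s_{\rm loc}(\Omega)^d$ for every $s<5/2$.*

*Moreover, on a ball of uniform radius around any $x_0\in\Gamma$ there are fields $U$ and $b$, uniformly bounded in $W^{1,30}\subset C^{0,9/10}$, with the following properties.*

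(i) *$|\nabla\psi|\le2|b|$ and $|D^2u-U|\le C|b|$ almost everywhere.*

(ii) *If $b\cdot e\ge c>0$ on an open set for some vector $e$, then $\nabla\psi\cdot e\ge c$ almost everywhere on this set.*

(iii) *Outside $\Gamma$, the fields are given by (3.3) with $\beta(t)=\gamma(t^+)$.*

*Proof.* By Lemma 3.2 it suffices to work on a ball $B$ of uniform radius around $x_0\in\Gamma$ on which $\psi\le\psi_*$. We modify $\gamma$ beyond $\psi_*$ so that $0\le\gamma'\le\xi_0$ everywhere. This does not affect the equation for $u$ in $B$.

For $0<\delta<\rho_0/2$ let $j_\delta$ be smooth and convex with $j_\delta(t)=t^+$ for $|t|\ge\delta$. Put $\beta_\delta:=\gamma\circ j_\delta$. Let $u_\delta\in u+H_0^1(B)^d$ solve (3.2) with $\beta=\beta_\delta$. By strong monotonicity, $u_\delta\to u$ in $H^1(B)$. The derivative of $\beta_\delta(\Psi)N$ with respect to $e$ lies between $0$ and $\xi_0$. As in Lemma 3.2, the $u_\delta$ are therefore bounded in $W^{2,60}_{\rm loc}(B)$, and each of them is smooth.

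Let $\zeta\ge0$ be a cutoff function in $B$. From (3.1) and (3.5),

$$\|\nabla(\zeta U_\delta)\|_{L_{30}}\le C\xi_0\|\nabla(\zeta U_\delta)\|_{L_{30}}+K.$$

The left side is finite. For $C\xi_0\le1/2$ we conclude that $U_\delta$ and $b_\delta$ are bounded in $W^{1,30}_{\rm loc}(B)$. By (3.4) and (3.3), $\nabla\psi_\delta$ and $D^2u_\delta$ are then locally bounded, independently of $\delta$.

We turn to the variation. On bounded sets $\beta_\delta''\ge-K$, since $j_\delta$ is convex. The vectors $b_\delta$ and $\nabla\psi_\delta$ have the same direction, so $|b_\delta||\nabla\chi_\delta|\le b_\delta\cdot\nabla\chi_\delta+K$. Integration by parts gives

$$\int\zeta\,|b_\delta||\nabla\chi_\delta|\,dx\le K-\int\chi_\delta\operatorname{div}(\zeta b_\delta)\,dx\le K.\tag{3.6}$$

Omitting the index $\delta$, we have

$$\nabla(\beta(\psi))=\frac{\chi\,b}{1-\chi m},\qquad\partial_k\partial_lu-U_{kl}=\frac{\chi|b|}{1-\chi m}\,a\eta_k\eta_l.$$

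Both expressions are Lipschitz continuous in $b$. Their derivatives with respect to $\chi$, $\mathbb B$ and $N$ are bounded by $C|b|$. Their gradients are thus at most $C(|\nabla b|+|b||\nabla\chi|)+K$, which is bounded in $L_{1,\rm loc}$ by (3.6).

In the limit, $D^2u$ and $\nabla(\gamma(\psi^+))$ are locally bounded and of bounded variation. By (2.1) and (2.2), so are $\nabla p$ and $\nabla\sigma$. The embedding $L_\infty\cap BV\subset H^s$ for $s<1/2$ gives the Sobolev regularity.

A subsequence of $(U_\delta,b_\delta)$ converges locally uniformly to some $(U,b)$. Properties (i) and (ii) follow from (3.3) and (3.4) in the limit. On compact sets outside $\Gamma$, $\chi_\delta$ converges uniformly. Then $\nabla\psi_\delta$ and $D^2u_\delta$ converge uniformly as well, which gives (iii). ∎

## 4. Regular and Singular Interface Points

**DEFINITION 4.1.** A point $x_0\in\Gamma$ is said to be *singular* if $\psi(x)=o(|x-x_0|)$ as $x\to x_0$. Otherwise it is said to be *regular*.

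By Theorem 3.4 (i) and (ii), $x_0$ is singular if and only if $b(x_0)=0$.

**LEMMA 4.2.** *Assume (2.3), and let $x_0$ be singular. There is an affine function $\varepsilon_1$ with uniformly bounded coefficients such that*

$$|\psi(x)|+|\varepsilon(u)(x)-\varepsilon_1(x)|\le K|x-x_0|^{19/10}\tag{4.1}$$

*on a ball of uniform radius. The set of pairs $(\ell,x_0)$ for which $x_0$ is a singular point of $u_\ell$ is relatively closed.*

*Proof.* We have $|b(x)|+|U(x)-U(x_0)|\le K|x-x_0|^{9/10}$. Integrating Theorem 3.4 (i) gives (4.1). By Lemma 3.2, the bound for $\psi$ passes to limits of such pairs. ∎

We will use the following classical result [1], [20, §§ 6.7, 6.8]. Consider a nonlinear second order system with boundary conditions on a flat boundary, and a solution of class $C^{2,\alpha}$ up to this boundary. Suppose that the linearization is elliptic and satisfies the complementing condition. Then the solution is smooth, or analytic, up to the boundary, provided that the system and the boundary conditions are.

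**THEOREM 4.3.** *Assume (2.3), and let $x_0$ be regular. Near $x_0$ the set $\Gamma$ is a smooth hypersurface which separates $\{\psi>0\}$ from $\{\psi<0\}$. The solution is smooth up to $\Gamma$ from both sides. If the data are analytic, then $\Gamma$ is analytic, and the restriction of $u$ to either side extends analytically across $\Gamma$.*

*Proof.* Choose coordinates in which $b(x_0)$ points in the positive $x_d$ direction. By Theorem 3.4 (ii), $\partial_d\psi\ge c>0$ near $x_0$. Thus $y=(x_1,\dots,x_{d-1},\psi(x))$ is a bi-Lipschitz change of variables which maps $\Gamma$ to $\{y_d=0\}$. In particular, $\Gamma$ has measure zero near $x_0$.

Lemma 3.3 applies on both sides of $\Gamma$, and $U\in W^{1,30}$ across $\Gamma$. Hence

$$\int(\mathcal DU-E\nabla U-E_0)\cdot\mathcal D\varphi\,dx=0\tag{4.2}$$

for all arrays $\varphi\in H^1$ supported near $x_0$. For small $\xi_0$, (3.1) shows that

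$$\int(\mathcal D\varphi-E\nabla\varphi)\cdot\mathcal D\varphi\,dx\ge C^{-1}\int|\nabla\varphi|^2dx\tag{4.3}$$

for compactly supported $\varphi$ and every measurable $E$ obeying the bound in (3.5).

Regard $Z:=(x_d,\nabla u,U)\in W^{1,30}$ as a function of $y$. By Lemma 3.3, $\nabla_x\psi$ and $D_x^2u$ are smooth functions of $(y,Z)$ on each side. So are the Jacobian matrix of the change of variables and its inverse. In particular,

$$\nabla_y(x_d,\nabla u)=\Phi_\pm(y,Z)\qquad\text{for }\pm y_d>0.$$

We take the weak divergence of this identity and transform (4.2) to the variables $y$. Together they form a system

$$\operatorname{div}_y\big(A_\pm(y,Z)\nabla_yZ+F_\pm(y,Z)\big)=0,\tag{4.4}$$

which holds weakly across $\{y_d=0\}$. Its coefficients are smooth, and they are analytic if the data are.

The principal part of (4.4) is block diagonal, and the block of $(x_d,\nabla u)$ is the Laplacian. Freeze the coefficients at the image of $x_0$. The two one-sided limits of $\nabla\psi$ are positive multiples of $b(x_0)$. Hence the block of $U$ is the pullback of a form (4.3) under a piecewise linear bi-Lipschitz map. The frozen bilinear form is therefore coercive on $C_c^\infty(\mathbb R^d)$.

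Since $Z$ is Hölder continuous, the Schauder estimates for coercive systems with a flat interface give $Z\in C^{1,\alpha}$ up to $\{y_d=0\}$ from both sides. Tangential difference quotients and the equation then give $C^{2,\alpha}$.

As in [16], we reflect the lower half ball onto the upper one. This yields an elliptic boundary value problem whose boundary conditions are the continuity of $Z$ and of the conormal flux. Coercivity implies the complementing condition. By the result quoted above, $Z$ is smooth, or analytic, on both closed half balls. Since $\partial x_d/\partial y_d>0$, the assertions follow by returning to the variables $x$. ∎

## 5. Removing the Singular Points by a Change of the Load

Condition (2.3) is assumed in all statements of this section.

### 5.1. Separation of Singular Points

Let $u,u'$ be the solutions for two loads $\ell,\ell'$. Primes refer to the second solution. We write $\|\cdot\|_r$ for the averaged norm on $B_r(x)$.

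**LEMMA 5.1.** *There is $\kappa\in(0,1/2)$, depending only on $\nu$, and for every $M$ there is a uniform radius $R_1$, with the following property. Let $x$ and $x'$ be singular points of $u$ and $u'$, respectively, with $|x-x'|\le R\le R_1$. Suppose that for some $\tau>0$ and some affine function $l$,*

$$\|l\|_R\ge\tau,\qquad\|\psi-\psi'-l\|_R\le\kappa\tau,\qquad\|\varepsilon(u-u')\|_R\le M\tau,$$

*and that $R|f-f'|+R^2|\nabla(f-f')|\le\kappa\tau$ in $B_R(x)$. Then*

$$\tau\le K|x-x'|^{4/5}.$$

*Proof.* Put $v:=u-u'$ and $w:=\psi-\psi'$. Let $r>0$ satisfy $|x-x'|\le r\le R$.

We first show that $w$ is close to a triharmonic function on $B_r(x)$. By (4.1), applied at $x$ and at $x'$, we have on this ball

$$|\psi|+|\psi'|+|\bar N-N_1|\le Kr^{19/10}\tag{5.1}$$

with an affine matrix function $N_1$. Here we used that $\bar N$ in (2.6) is a smooth function of the point and the two strains. For small $R_1$ we have $|N_1|\le2$ and $\psi,\psi'\le\psi_*$. From

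$$P-P'=\big(\gamma(\psi^+)-\gamma(\psi'^+)\big)N+\gamma(\psi'^+)(N-N')$$

we obtain $|P-P'|\le\xi_0|w|+Kr^{19/10}|\varepsilon(v)|$.

Let $h\in v+H_0^1(B_r(x))^d$ solve $Lh=(f-f')(x)$, which is a constant. By (2.4) and the energy estimate,

$$\|\varepsilon(v-h)\|_r\le C\|P-P'\|_r+C\kappa(r/R)^2\tau.$$

The derivatives of $h$ solve the homogeneous Lamé system, so they are biharmonic. Therefore $z:=N_1:\varepsilon(h)$ satisfies $\Delta^3z=0$.

By (2.5), Theorem 3.1 applies to (2.6) on $B_R(x)$ with $q=60$ and $|G|\le C\kappa\tau$. With Hölder's inequality it gives

$$\|\varepsilon(v)\|_r\le C(M+1)(R/r)^{1/20}\tau.$$

Now $w-z=(\bar N-N_1):\varepsilon(v)+N_1:\varepsilon(v-h)$. Choosing $R_1$ with $K(M+1)R_1^{19/10}\le\kappa$, we arrive at

$$\|w-z\|_r\le C_1\xi_0\|w\|_r+C_1\kappa(r/R)^{3/2}\tau,\tag{5.2}$$

where $C_1$ depends only on $\nu$.

Next we show that $w$ cannot decay much faster than an affine function. Let $W(r):=\|w\|_r$, and let $D(r)$ be the distance of $w$ from the affine functions in this norm. We claim that, for a small $\theta$ depending only on $d$, the inequalities

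$$D(r)\le\theta W(r),\qquad\|w-z\|_r\le\theta^5W(r)\tag{5.3}$$

imply

$$W(\theta r)\ge\theta^{11/10}W(r),\qquad D(\theta r)\le\theta W(\theta r).\tag{5.4}$$

Let $l_0$ be the best affine approximation of $w$ on $B_r(x)$, and let $l_1$ be the first order Taylor polynomial of $z$ at $x$. The function $z-l_0$ is triharmonic, and $\|z-l_0\|_r\le2\theta W(r)$. Interior estimates give

$$\|l_1-l_0\|_r\le C\theta W(r),\qquad\|z-l_1\|_{\theta r}\le C\theta^3W(r).$$

Since $\|w-z\|_{\theta r}\le\theta^{-3/2}\|w-z\|_r$, it follows that

$$D(\theta r)\le\|w-l_1\|_{\theta r}\le C\theta^3W(r).$$

As $l_1$ is affine, $\|l_1\|_{\theta r}\ge\theta\|l_1\|_r\ge\theta(1-C\theta)W(r)$. For small $\theta$ we get $W(\theta r)\ge\theta W(r)/2$, and (5.4) follows.

Fix this $\theta$. Choose $\kappa\le\theta/2$ and $\xi_0$ such that $C_1(\xi_0+2\kappa)\le\theta^5$. Put $r_j:=\theta^jR$. We claim that

$$W(r_j)\ge\tfrac12(r_j/R)^{11/10}\tau,\qquad D(r_j)\le\theta W(r_j)\tag{5.5}$$

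as long as $r_j\ge|x-x'|$. For $j=0$ this follows from the hypotheses. If (5.5) holds for $j$, then (5.2) gives (5.3), and (5.4) gives (5.5) for $j+1$.

On the other hand, $W(r_j)\le Kr_j^{19/10}$ by (5.1). Thus $\tau\le Kr_j^{4/5}$. We take the smallest admissible $r_j$, or let $j\to\infty$ if $x=x'$. ∎

### 5.2. Loads Which Tilt the Yield Function

For $t=(t_0,\hat t)\in\mathbb R\times\mathbb R^d$ and a ball $B_R(x_0)$, put

$$l_t(x):=t_0+\hat t\cdot(x-x_0)/R.$$

Let $A$ be a tensor field on $\Omega$ as in Theorem 3.1. The *$A$-response* to a load $\ell$ is the function $v\in V_0$ with $\int_\Omega A\varepsilon(v):\varepsilon(w)\,dx=\ell(w)$ for all $w\in V_0$.

**LEMMA 5.2.** *Let $\kappa_1\in(0,1)$. There are $\Lambda\ge6$ and $\xi_1>0$, depending only on $\nu$ and $\kappa_1$, and there is $M_0$, depending only on $\nu$, with the following property. Let $N_0\in\mathbb S$ satisfy $1/2\le|N_0|\le1$, let $e$ be a unit vector, and let $B_{\Lambda R}(x_0)\subset\Omega$. Then there are volume forces $f_t\in C_c^\infty(B_R(x_0+5Re))^d$, linear in $t$, whose $A$-responses $v_t$ satisfy*

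$$\|\varepsilon(v_t)\|_{B_{2R}(x_0)}\le M_0|t|,\qquad\|N_0:\varepsilon(v_t)-l_t\|_{B_{2R}(x_0)}\le\kappa_1|t|\tag{5.6}$$

*for every $A$ with $|A-\mathbb C|\le\xi_1$ on $B_{\Lambda R}(x_0)$.*

*Proof.* By scaling and rotation we may assume $x_0=0$, $R=1$ and $e=e_1$. Let $\mathcal P$ be the space of polynomial fields $h$ of degree at most two with $Lh=0$.

We first show that $h\mapsto N_0:\varepsilon(h)$ maps $\mathcal P$ onto the affine functions. Constants are attained by linear $h$. Suppose that not all gradients are attained. Then there is $k\ne0$ such that $k\cdot\nabla(N_0:\varepsilon(h))$ vanishes for all quadratic $h$ with $\mathbb C[D^2h]=0$. Hence it equals $c\cdot\mathbb C[D^2h]$ for some $c\in\mathbb R^d$ and all quadratic $h$. Inserting $h=a(\eta\cdot x)^2/2$ gives

$$(k\cdot\eta)N_0\eta=\mathbb C(\eta)c\qquad\forall\,\eta\in\mathbb R^d.$$

A nonzero $\eta\perp k$ shows $c=0$. Then $N_0=0$, a contradiction. Since the admissible $N_0$ form a compact set, there are $h_t\in\mathcal P$, linear in $t$, with $N_0:\varepsilon(h_t)=l_t$ and coefficients bounded by $C|t|$.

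Now let $h\in\mathcal P$, and let $\zeta\in C_c^\infty(B_4)$ equal one on $B_3$. We claim that $\mathbb C\varepsilon(\zeta h)$ lies in the closure in $L_2(\mathbb R^d;\mathbb S)$ of the sums

$$\mathbb C\varepsilon(\varphi')+F+S.$$

Here $\varphi'$, $F$ and $S$ are smooth with compact support, $\operatorname{supp}\varphi'\cap\overline B_2=\emptyset$, $\operatorname{supp}F\subset B_1(5e)$, and $\operatorname{div}S=0$.

Consider a field orthogonal to all these sums. Orthogonality to all $S$ gives the Saint-Venant conditions, so the field is $\varepsilon(z)$ with $z\in H^1_{\rm loc}$. Further, $Lz=0$ outside $\overline B_2$, and $\varepsilon(z)=0$ on $B_1(5e)$. By analyticity, $z$ is a rigid motion outside $\overline B_2$. After subtracting it, $z$ is supported in $\overline B_2$. Then $Lh=0$ gives $\int\mathbb C\varepsilon(\zeta h):\varepsilon(z)\,dx=0$. This proves the claim.

Apply the claim to a basis of $\mathcal P$ with a tolerance $\delta>0$. We obtain $\varphi_t:=\zeta h_t-\varphi_t'$, $F_t$ and $S_t$, linear in $t$ and supported in a ball $B_\Lambda$, such that

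$$\varphi_t=h_t\text{ on }B_2,\qquad\|\mathbb C\varepsilon(\varphi_t)-F_t-S_t\|_{L_2}\le C\delta|t|,\qquad\|\varepsilon(\varphi_t)\|_{L_2}\le C_\delta|t|.$$

The numbers $\Lambda$ and $C_\delta$ depend only on $\nu$ and $\delta$. Put $f_t:=-\operatorname{div}F_t$. For $w:=v_t-\varphi_t\in V_0$ we have

$$\int_\Omega A\varepsilon(w):\varepsilon(w)\,dx=\int_{B_\Lambda}\big(F_t+S_t-A\varepsilon(\varphi_t)\big):\varepsilon(w)\,dx.$$

If $\xi_1\le1/2$, this gives $\|\varepsilon(w)\|_{L_2(B_\Lambda)}\le C(\delta+C_\delta\xi_1)|t|$. Choosing first $\delta$ and then $\xi_1$ yields (5.6). ∎

There is $c_0=c_0(d)\in(0,1)$ with $\|l_t\|_{B_R(x)}\ge c_0|t|$ whenever $|x-x_0|\le R/2$. We fix

$$\kappa_1:=c_0\kappa/9,\qquad M:=6M_0/c_0,$$

and impose $\xi_0\le\xi_1$. This is the last requirement on $\xi_0$.

A Borel subset of a separable Fréchet space is *Haar null* if some Borel probability measure vanishes on all its translates. Subsets of such sets are also called Haar null. Countable unions of Haar null sets are Haar null [8].

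In the next lemma, $X$ is a separable Fréchet space which is continuously embedded in the space of loads.

**LEMMA 5.3.** *There is a uniform radius $R_0$ with the following property. Let $x_0$ be a singular point of $u_{\ell_0}$, let $N_0:=N(x_0,\varepsilon(u_{\ell_0})(x_0))$, and let $R\le R_0$. Then $B_{\Lambda R}(x_0)\subset\Omega$, and $\psi_\ell\le\psi_*$ on this ball for all $\ell$ near $\ell_0$.*

*Suppose that $t\mapsto\ell^t=(f^t,g^t)\in X$ is linear, with $R|f^t|+R^2|\nabla f^t|\le\kappa_1|t|$ on $B_{2R}(x_0)$. Suppose also that, for all $\ell,\ell'\in\ell_0+X$ near $\ell_0$ with $\ell-\ell'=\ell^t$, the difference $v=u_\ell-u_{\ell'}$ satisfies*

$$\|\varepsilon(v)\|_{B_{2R}(x_0)}\le2M_0|t|,\qquad\|N_0:\varepsilon(v)-l_t\|_{B_{2R}(x_0)}\le2\kappa_1|t|.\tag{5.7}$$

*Then $\ell_0$ has an open neighborhood $\mathcal N$ in $\ell_0+X$ such that the loads in $\mathcal N$ with a singular point in $\overline B_{R/2}(x_0)$ form a nowhere dense and Haar null set.*

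*Proof.* By Lemma 3.2 we can choose $R_0\le R_1$, and then $\mathcal N$, such that the first assertion holds and

$$|\bar N-N_0|\le\kappa_1/(2M_0)\quad\text{on }B_{2R}(x_0)\qquad\forall\,\ell,\ell'\in\mathcal N.$$

Let $\ell,\ell'\in\mathcal N$ satisfy $\ell-\ell'=\ell^t$ with $t\neq0$. From (2.6) and (5.7),

$$\|\psi_\ell-\psi_{\ell'}-l_t\|_{B_{2R}(x_0)}\le3\kappa_1|t|.$$

Suppose that the two solutions have singular points $x,x'\in\overline B_{R/2}(x_0)$. Passing from $B_{2R}(x_0)$ to $B_R(x)$ increases averaged norms by a factor of at most three. Thus Lemma 5.1 applies with $\tau=c_0|t|$ and gives

$$|t|\le K|x-x'|^{4/5}.\tag{5.8}$$

By (5.7), the map $t\mapsto\ell^t$ is injective. Consider any translate of its $(d+1)$-dimensional range. By (5.8), the exceptional loads in this translate are the image of a subset of $\mathbb R^d$ under a map which is Hölder continuous with exponent $4/5$. Their Hausdorff dimension is at most $5d/4<d+1$, so they form a Lebesgue null set in the translate.

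The exceptional set is closed in $\mathcal N$ by Lemma 4.2. It is therefore Haar null. It has no interior points, so it is also nowhere dense. ∎

### 5.3. Generic Volume Forces

**THEOREM 5.4.** *Assume (2.3), and fix a load $\ell_*$. Let $X$ be a separable Fréchet space of volume forces which is continuously embedded in $C^\infty(\overline\Omega)^d$ and dense in it for the $C^1$ norm. Then, for all $\ell\in\ell_*+X$ outside a meagre and Haar null set, $u_\ell$ has no singular point in $\Omega$.*

*For these loads $\Gamma$ is a smooth embedded hypersurface, possibly empty, and the solution is smooth up to $\Gamma$ from both sides. Both are analytic if the data are analytic. For each compact $\Omega'\subset\Omega$, the loads without singular points in $\Omega'$ form an open and dense subset of $\ell_*+X$.*

One may take $X=C^\infty(\overline\Omega)^d$, or the space of real entire vector fields.

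*Proof.* Let $x_0$ be a singular point of $u_{\ell_0}$, where $\ell_0\in\ell_*+X$. Take $R\le R_0$ and the forces $f_t$ of Lemma 5.2. For $\ell,\ell'$ near $\ell_0$, (2.5) shows that the tensor $\bar{\mathbb A}$ in (2.6) is admissible in that lemma. Thus the $\bar{\mathbb A}$-responses to $f_t$ satisfy (5.6). Moreover, $f_t=0$ on $B_{2R}(x_0)$.

Approximate the $d+1$ basis forces in $C^1$ by elements of $X$. Since $\bar{\mathbb A}\ge1-\sup\gamma'$, the responses change arbitrarily little, independently of $\ell$ and $\ell'$. By (2.6), the hypotheses of Lemma 5.3 hold.

The singular pairs $(\ell_0,x_0)$ form a subset of a separable metric space. Countably many of the sets $\mathcal N\times B_{R/2}(x_0)$ therefore cover all of them. Hence the loads with a singular point form a meagre and Haar null set. The remaining assertions follow from Theorem 4.3, Lemma 4.2 and Baire's theorem. ∎

### 5.4. Generic Surface Loads

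In many applications the volume force is fixed, and often it is zero. We now vary only the traction on a relatively open set $\Sigma\subset\Gamma_N$, which may be arbitrarily small.

**THEOREM 5.5.** *Assume (2.3), and fix a load $\ell_*$ for which the data are analytic. Let $X$ be a separable Fréchet space of surface loads which is continuously and densely embedded in $L_2(\Sigma)^d$. Let $\mathcal U\subset\ell_*+X$ be open. Suppose that there is a ball $B$, centered on $\Sigma$ and with $B\cap\partial\Omega\subset\Sigma$, such that $\psi_\ell<0$ in $B\cap\Omega$ for all $\ell\in\mathcal U$.*

*Then, for all $\ell\in\mathcal U$ outside a meagre set, $u_\ell$ has no singular point in $\Omega$. For these loads $\Gamma$ is an analytic hypersurface, possibly empty, and the solution is analytic up to it from both sides.*

*Proof.* By a countable covering we may assume that $\mathcal U$ is bounded in $L_2$. Let $B'$ be the ball concentric with $B$ of half the radius.

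*Step 1: linearization.* The function $\ell\mapsto|\{\psi_\ell>0\}|$ is lower semicontinuous by Lemma 3.2. Its points of continuity therefore form a residual set $\mathcal U_0\subset\mathcal U$. Let $\ell_0\in\mathcal U_0$ and $A:=\mathbb A(\cdot,\varepsilon(u_{\ell_0}))$. We claim that $\bar{\mathbb A}\to A$ in measure as $\ell,\ell'\to\ell_0$.

On $\{\psi_{\ell_0}>0\}$ the convergence holds pointwise. By the choice of $\ell_0$, the measure of $\{\psi_\ell>0\}\setminus\{\psi_{\ell_0}>0\}$ tends to zero, and likewise for $\ell'$. Where all three yield functions are nonpositive, $\bar{\mathbb A}=\mathbb C=A$ by the convexity of the elastic range. This proves the claim.

If $v$ is the $A$-response to $\ell-\ell'$, then (2.6) gives

$$\|\varepsilon(u_\ell-u_{\ell'}-v)\|_{L_2}\le K\|(A-\bar{\mathbb A})\varepsilon(v)\|_{L_2}=o(\|\varepsilon(v)\|_{L_2}),\tag{5.9}$$

provided that $\ell-\ell'$ stays in a fixed finite dimensional space.

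*Step 2: approximation by surface loads.* Let $D\subset\Omega$ be a closed ball which does not meet $B'$. Remove $D$ and the singular points of $u_{\ell_0}$ from $\Omega$. Let $O$ be a component of the remaining open set which meets $B'$. We claim that the $A$-response to any $f\in C_c^\infty(O)^d$ is a limit in $H^1(D)$ of $A$-responses to loads in $X$.

Let $z^*$ be a continuous functional on $H^1(D)^d$ which annihilates the latter responses. Define $z\in V_0$ by

$$\int_\Omega A\varepsilon(z):\varepsilon(w)\,dx=z^*(w)\qquad\forall\,w\in V_0.$$

By symmetry, $\int_\Sigma g\cdot z\,ds=0$ for all $g\in X$. Hence $z=0$ on $\Sigma$. Since $A=\mathbb C$ in $B\cap\Omega$, the extension of $z$ by zero solves the Lamé system in $B'$. It is analytic there, and so it vanishes in $B'$.

In $O\setminus\Gamma$ the tensor $A$ is analytic, and hence so is $z$. Suppose that $z$ vanishes on one side of $\Gamma$ near a regular point in $O$. By Theorem 4.3, the coefficients of the other side extend analytically across $\Gamma$. The function $z$ solves the system with these extended coefficients in a full neighborhood, so it vanishes there.

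It follows that $z=0$ in $O$. The value of $z^*$ on the response to $f$ is $\int f\cdot z\,dx=0$. The Hahn–Banach theorem proves the claim.

*Step 3: propagation.* Let $y\in\Omega$. Join it by a path in $\Omega$ to a point $y_0\in B'\cap\Omega$. Choose $r>0$ such that the $2r$-neighborhood of the path is compactly contained in $\Omega$ and $B_r(y_0)\subset B'$. Let $R\le\min\{R_0,r/10\}$, where $R_0$ belongs to this neighborhood and to $\mathcal U$. Pick points $y_0,\dots,y_J=y$ on the path with $|y_{j+1}-y_j|\le R$. Put

$$T_j:=\bigcup_{i\le j}B_r(y_i),\qquad\mathcal G_j:=\{\ell\in\mathcal U:u_\ell\text{ has no singular point in }T_j\}.$$

Then $\mathcal G_0=\mathcal U$. We show by induction that every $\mathcal G_j$ is residual.

Let $\ell_0\in\mathcal G_j\cap\mathcal U_0$ have a singular point $x_0\in T_{j+1}$. Then $x_0\notin T_j\cup B$ and $r\le|x_0-y_j|<r+R$. Let $e$ be the unit vector from $x_0$ towards $y_j$, and let $D:=\overline B_{2R}(x_0)$. This ball does not meet $B'$.

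The ball $B_R(x_0+5Re)$ lies in $T_j\setminus D$. So does the polygon through $y_0,\dots,y_j$ and $x_0+5Re$. Hence Step 2 applies to the forces $f_t$ of Lemma 5.2. It provides surface loads $\ell^t\in X$, linear in $t$, whose $A$-responses satisfy (5.6) with both constants multiplied by $3/2$. By (5.9), condition (5.7) holds near $\ell_0$, and Lemma 5.3 applies.

A countable covering of these pairs $(\ell_0,x_0)$ shows that $(\mathcal G_j\cap\mathcal U_0)\setminus\mathcal G_{j+1}$ is meagre. This completes the induction. Thus every $y\in\Omega$ has a neighborhood which is free of singular points for a residual set of loads. Countably many such neighborhoods cover $\Omega$, and Theorem 4.3 concludes the proof. ∎

For the loads of Theorems 5.4 and 5.5 we can now justify, in a quantitative form, the description of the interface in [13].

**COROLLARY 5.6.** *Assume (2.3), and suppose that $u$ has no singular point. Then $\Gamma=\Gamma^{ep}$ has measure zero, and the slanting function $\partial_eP(\cdot,\varepsilon(u))$ is the Gâteaux derivative of $P:L_2\to L_2$ at $\varepsilon(u)$. For every compact $\Omega'\subset\Omega$ there is a constant $c$, depending on the solution, such that*

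$$|\{x\in\Omega':|\psi(x)|\le t\}|\le c\,t\qquad\forall\,t>0.$$

*Proof.* Near each point of $\Gamma$, the function $\psi$ is a coordinate of the bi-Lipschitz map in the proof of Theorem 4.3. This gives the statements on $\Gamma$, and a finite covering gives the estimate. Since $P(x,\cdot)$ is differentiable at $\varepsilon(u)(x)$ for $x\notin\Gamma$, the Gâteaux differentiability follows by dominated convergence. ∎

## 6. Example

The following simple shear shows that Theorem 3.4 is optimal and that the exceptional set in Theorem 5.4 need not be empty. It works for every function $\gamma$ admitted in § 2.

Let $\Omega=(0,1)^d$, $\Gamma_D=\partial\Omega$ and $p_0=0$, and let $\rho$ be constant. Choose a smooth function $\phi$ on $[0,1]$ with $|\phi|<\rho/2$. Define $\psi(x_1)$ and $u$ by

$$\psi-\gamma(\psi^+)=\phi,\qquad u(x):=\sqrt2\,e_2\int_0^{x_1}(\rho+\psi(t))\,dt.$$

With $n:=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$ we have

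$$\varepsilon(u)=(\rho+\psi)n,\qquad p=\gamma(\psi^+)n,\qquad\sigma=(\rho+\phi)n.$$

Thus $u$ solves Problem 2.1 with its own boundary values and the smooth volume force $f=-\phi'e_2/\sqrt2$.

(i) For $\phi=\rho(x_1-\frac12)/2$ the force is constant. Since $\gamma'(0)>0$, the derivative $\partial_1^2u$ jumps across $\{x_1=\frac12\}$. Hence $u$ belongs neither to $C^2$ nor to $H^{5/2}_{\rm loc}$.

(ii) Let $\phi$ vanish exactly on a Cantor set of positive length. Let it be positive on the gaps of even generation and negative on those of odd generation. A sum of bump functions with rapidly decreasing amplitudes has these properties. Then every point of $\Gamma$ is a limit of both plastic and strictly elastic points. Therefore $\Gamma^{ep}=\Gamma$, and this set has positive volume.

Whether Theorems 3.4, 5.4 and 5.5 remain true without condition (2.3), in particular for linear hardening with arbitrary $H>0$, is left open.
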